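# Data Selection over Non-Convex Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff showed that, for strictly convex losses on a convex subset of $\mathbb R^d$, an empirical risk minimizer trained on $d+1$ well-chosen weighted examples is optimal on the whole dataset. We ask what replaces $d+1$ when the parameter space $\mathcal W$ is not convex, as with integer, quantized or sparse models. For every closed $\mathcal W$ the answer is its Helly number $h(\mathcal W)$, up to one example: $h(\mathcal W)$ examples reproduce the set of minimizers exactly, while $h(\mathcal W)-2$ examples guarantee no finite approximation ratio. The upper bound follows from a sharp Carathéodory theorem for convex functions on arbitrary closed sets. This rests on a Helly-type theorem for weighted sums that needs neither convexity nor a minimax theorem. For convex losses with a unique minimizer, we show that exact recovery takes $3d$ examples on $\mathbb R^d$ and $2^{d+1}-2$ on $\mathbb Z^d$.

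**Keywords:** Data Selection, Empirical Risk Minimizers, Helly Numbers, Integer Optimization.

## 1 Introduction

In data selection the learning rule is fixed, and a selector who knows the whole dataset decides which examples the rule sees. Hanneke et al. (2025) proved that a few weighted examples can replace a dataset of any size. In dimension $d$, strictly convex losses need $d+1$ examples, and least squares with the min-norm rule needs $2d$. Both proofs select examples whose gradients cancel at the optimum.

This works because the parameter space is convex, so that a first-order condition certifies global optimality. Many models have a convex loss and a non-convex parameter space. Scoring systems have integer weights, quantized models have weights on a grid, and sparse models have few non-zero weights. Here the selected examples must also rule out distant competitors, possibly infinitely many.

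> **Main Question.** For which parameter spaces can a bounded number of weighted examples always replace the dataset, and what is that number?

We use the weighted model of Hanneke et al. (2025). The parameter space is a non-empty set $\mathcal W\subseteq\mathbb R^d$, and each example $z$ has a loss $\ell_z:\mathbb R^d\to\mathbb R$. For a finite dataset $D$, let $L_D$ be the average loss and let $L_D^\star=\inf_{\mathcal W}L_D$. An empirical risk minimizer (ERM) $A$ maps each convex combination $F$ of losses to a minimizer of $F$ over $\mathcal W$. Its performance with budget $n\ge1$ is
$$
L_D^\star(n;A)=\inf\bigl\{L_D(A(F)) : z_1,\dots,z_n\in D,\ F\in\operatorname{conv}(\ell_{z_1},\dots,\ell_{z_n})\bigr\}.
$$
In ratios, $0/0=1$ and $c/0=\infty$ for $c>0$.

### 1.1 Warmup: Integer Least Squares

Take the squared loss $\ell_{(x,y)}(w)=(\langle w,x\rangle-y)^2$ and require integer weights. The hypothesis class shrinks, but the budget grows from $2d$ to $\Theta(d^2)$.

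> **Proposition 1 (Integer Least Squares).** Let $\mathcal W=\mathbb Z^d$. Every dataset has a weighted selection of at most $d(d+3)/2$ examples with the same minimizers. For even $d$, there is a dataset of $d^2/4+1$ examples such that the min-norm ERM is suboptimal whenever an example is omitted.

**Proof Sketch.** The upper bound is the standard count of the coefficients of a quadratic. For the lower bound, we surround the optimum by $d^2/4+1$ lattice points, each of which is distinguished from it by only one example.

General convex losses span a space of infinite dimension, so there are no coefficients to count. A bound for them has to come from the geometry of $\mathcal W$.

### Organization

Section 2 gives the main results, for strictly convex losses. Section 3 presents the theorem behind them, which holds for arbitrary losses, and then treats convex losses that are not strictly convex. Sections 4 and 5 discuss open questions and earlier work. Each theorem comes with a proof sketch, and complete proofs are in Section 6.

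## 2 Strictly Convex Losses

### 2.1 The Selection Budget

Subsets $K_1,\dots,K_m$ of a non-empty set $S$ form a *critical family* if they have no common point, but for every $j$ some *witness* $b_j\in S$ lies in all $K_i$ with $i\ne j$. A *convex trace* on $\mathcal W$ is a set $\mathcal W\cap C$ with $C\subseteq\mathbb R^d$ convex. The *Helly number* $h(\mathcal W)$ is the supremum of the sizes of critical families of convex traces.

A function is *coercive on* $\mathcal W$ if its sublevel sets in $\mathcal W$ are bounded. This is automatic when $\mathcal W$ is bounded. For convex losses and closed $\mathcal W$, it ensures that ERMs exist.

> **Theorem 2 (Selection Budget).** Let $\mathcal W\subseteq\mathbb R^d$ be closed. For every ERM $A$,
> $$
> \sup_D\frac{L_D^\star(n;A)}{L_D^\star}=\begin{cases}1&\text{if } n\ge h(\mathcal W),\\ \infty&\text{if } n\le h(\mathcal W)-2,\end{cases}
> $$
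> where $D$ ranges over finite datasets whose losses are non-negative, strictly convex and coercive on $\mathcal W$. The second case holds even for hinge losses with a common strictly convex regularizer.

So a finite budget exists exactly when the Helly number is finite. Allowing any fixed multiplicative error saves at most one example. The table lists the main cases.

| Parameter space | $h(\mathcal W)$ | Source |
|---|---|---|
| $\mathbb R^d$ | $d+1$ | Helly's theorem |
| $\mathbb Z^d$ or $\{0,1\}^d$ | $2^d$ | Doignon (1973) |
| $\mathbb Z^k\times\mathbb R^m$ | $(m+1)2^k$ | Hoffman (1979); Averkov and Weismantel (2012) |
| $s$-sparse vectors in $\mathbb R^d$, $1\le s\le d$ | $(s+1)\binom ds$ | Section 6.1 |
| Unit sphere in $\mathbb R^d$, $d\ge2$ | $\infty$ | Section 6.1 |

The remaining budget $n=h(\mathcal W)-1$ is not decided by the Helly number. There the ratio is $\infty$ for $\mathbb R^d$, by the simplex example of Hanneke et al. (2025), and it is $1$ for $\{0,1\}^d$ (Section 6.5).

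**Proof Sketch.** The upper bound follows from Theorem 3 below. For the lower bound, take a critical family of halfspaces. One of them goes into a weak regularizer and the others become hinge losses. If an example is omitted, the ERM can satisfy the regularizer's halfspace almost for free. It must then violate the other halfspaces by a fixed total amount.

### 2.2 Carathéodory's Theorem on Closed Sets

> **Theorem 3 (Carathéodory on Closed Sets).** Let $\mathcal W\subseteq\mathbb R^d$ be closed, and let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be strictly convex and coercive on $\mathcal W$. For every $g\in\operatorname{conv}(f_1,\dots,f_N)$ there is a convex combination $g'$ of at most $h(\mathcal W)$ of the $f_i$ such that
>
> 1. $\arg\min_{\mathcal W}g'=\arg\min_{\mathcal W}g$, and
> 2. $\min_{\mathcal W}g'\le\min_{\mathcal W}g$.
>
> For every closed $\mathcal W$, no smaller number suffices, even for Item 1 alone.

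For convex $\mathcal W$ these are the two conclusions of the Carathéodory theorem for convex functions of Hanneke et al. (2025). On a non-convex set, $g$ may have several minimizers, and Item 1 preserves all of them.

**Proof Sketch.** The weight vectors that keep every minimizer of $g$ optimal form a convex set. By Theorem 4 below, its extreme points have at most $h(\mathcal W)$ non-zero coordinates. An extreme point usually has unwanted minimizers too, and we must remove them without exceeding the budget.

Strict convexity splits the near-minimizers into separated clusters. We demand a small positive margin on the unwanted clusters. Subtracting this margin from the functions keeps their sublevel sets convex traces, so the new extreme points are still sparse. We repeat at finer scales and take a limit.

## 3 Beyond Strict Convexity

### 3.1 Arbitrary Losses

Helly-type theorems produce a few functions whose *maximum* is large everywhere, whereas an ERM receives a *weighted sum*. On a convex set the minimax theorem converts one into the other. On other sets it fails. For example, $\max\{w-\frac12,\frac12-w\}\ge\frac12$ on $\mathbb Z$, but no convex combination of these two functions is positive on $\mathbb Z$. The next theorem shows that the Helly number controls sums nevertheless.

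Let $\Delta$ be the probability simplex in $\mathbb R^N$. For functions $g_1,\dots,g_N$ and $u\in\Delta$, write $g_u=\sum_iu_ig_i$.

> **Theorem 4 (Sparse Optimal Mixtures).** Let $g_1,\dots,g_N$ be real functions on a non-empty set $S$, and suppose that $\varphi(u)=\inf_Sg_u$ is not identically $-\infty$ on $\Delta$. Let $p$ be an extreme point of the set of maximizers of $\varphi$. If $p$ has $n$ non-zero coordinates, then there is a critical family of $n$ sets of the form $\{w\in S:g_u(w)\le c\}$, with $u\in\Delta$ and $c\in\mathbb R$.

**Proof Sketch.** By extremality, every perturbation of $p$ is detected by some point of $S$, at which it is large compared with $g_p-\varphi(p)$. We choose $n$ such points to maximize a determinant. The dual basis splits a positive function into $n$ shifted mixtures, each vanishing at all but one of the chosen points.

> **Corollary 5.**
>
> 1. Let $\mathcal W\subseteq\mathbb R^d$ be any non-empty set. If a convex combination of convex functions on $\mathbb R^d$ is at least $c$ on $\mathcal W$, then so is a convex combination of at most $h(\mathcal W)$ of them.
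> 2. Consider arbitrary real losses on an arbitrary set. Suppose that critical families of sublevel sets of their convex combinations have size at most $H$. Then every minimizer $w^\star$ of $L_D$ minimizes a convex combination $F$ of at most $H$ losses from $D$, with $F(w^\star)\le L_D^\star$.

On $\mathbb Z^d$, Item 1 is a version of Doignon's theorem for sums, with the same constant $2^d$.

Item 2 turns Helly-type theorems into data selection theorems. For example, Ivanov (2014) proved that in a CAT(0) space whose compact subsets have covering dimension at most $d$, critical families of convex sets have size at most $d+1$. Hence $d+1$ weighted examples reproduce the minimizer for all strictly geodesically convex losses on such a space.

### 3.2 Convex Losses with a Unique Minimizer

Hanneke et al. (2025) illustrate the need for strict convexity with a dataset whose minimizers fill a hexagon. If the minimizer is unique, ordinary convexity already gives a finite budget.

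> **Theorem 6 (Convex Losses).** Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex and coercive on $\mathcal W$. Suppose that $w^\star$ is the unique minimizer over $\mathcal W$ of some $g\in\operatorname{conv}(f_1,\dots,f_N)$. Then it is the unique minimizer of a convex combination of at most
>
> 1. $2h(\mathcal W)^2$ of the $f_i$, for every $\mathcal W$;
> 2. $3d$ of the $f_i$, if $\mathcal W=\mathbb R^d$;
> 3. $2^{d+1}-2$ of the $f_i$, if $\mathcal W=\mathbb Z^d$.
>
> The bounds in Items 2 and 3 are optimal.

**Proof Sketch.** Items 1 and 3 combine Theorem 4 with Helly's property for $\mathcal W\setminus\{w^\star\}$. In Item 2, up to $2d$ functions remove the flat directions at $w^\star$, and up to $d$ more cancel their subgradients. Both costs can be forced at once.

## 4 Future Research

**The Last Example.** Which spaces admit exact selection with $h(\mathcal W)-1$ examples? We leave this open even for $\mathbb Z^d$ with $d\ge2$.

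**Convex Losses.** We do not know whether $2h(\mathcal W)^2$ in Theorem 6 can be reduced to $O(h(\mathcal W))$. Also, the lower bound $3d$ concerns exact recovery, while $L_D^\star(n;A)$ is an infimum over weights. Do $2d$ examples suffice to approach a unique minimizer on $\mathbb R^d$ arbitrarily closely?

**Computation.** Our proofs give existence only. How many calls to an ERM are needed to find the selection of Theorem 3?

## 5 Related Work

The model, the bounds $d+1$ and $2d$, and the form of Theorem 3 come from Hanneke et al. (2025). Subsequent work studies least squares in more detail, including budgets between $d$ and $2d$ (Zhang, 2026a; Liu and Wang, 2026), vector-valued labels (Zhang, 2026b) and the role of labels in selection (Borodow, 2026). These papers concern convex parameter spaces. The upper bound in Proposition 1 is the usual construction of exact coresets for quadratics; see Maalouf et al. (2019).

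For compact convex $\mathcal W$, Item 1 of Corollary 5 is the theorem of Bohnenblust, Karlin and Shapley (1950) on games with convex payoff. Shapley and Snow (1950) associate extreme optimal strategies of a finite game with non-singular square submatrices. Our proof of Theorem 4 carries that idea to arbitrary $S$, using the maximal determinant argument from Auerbach's lemma. For squared distances, the CAT(0) example is closely related to the barycentric simplices of Kleiner (1999).

Helly numbers are known to bound the number of *constraints* that determine an optimum over a non-convex set (Hoffman, 1979; Calafiore et al., 2012); Amenta et al. (2017) give a survey. The closest results to ours are the optimality certificates of Baes et al. (2016) and Basu et al. (2017). Under regularity assumptions, these consist of at most $h(\mathcal W)$ points together with subgradients. Preserving a value and a subgradient at each point by the classical Carathéodory theorem would cost about $(d+1)h(\mathcal W)$ examples. Theorem 3 removes the factor $d+1$ and is sharp on every closed set. We know of no earlier bound of $h(\mathcal W)$ on the number of *summands* for general non-convex $\mathcal W$.

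## 6 Proofs

### 6.1 Helly Numbers

Two facts follow directly from the definition. A finite family of convex traces with empty intersection has a subfamily of size at most $h(\mathcal W)$ with empty intersection. Also, $h(S)\le h(\mathcal W)$ for every non-empty convex trace $S$.

**Lemma 7.** *If $h(\mathcal W)\ge m\ge2$, there is a finite system of closed halfspaces whose intersection is bounded and misses $\mathcal W$, and such that every subsystem whose intersection misses $\mathcal W$ has at least $m$ members.*

*Proof.* Take the witnesses $b_j$ of a critical family of at least $m$ convex traces. The polytopes $P_i=\operatorname{conv}\{b_j:j\ne i\}$ have no common point in $\mathcal W$. Write each $P_i$ as a finite intersection of closed halfspaces, and collect all these halfspaces. Each of them excludes at most one witness. ∎

Suppose that $\mathcal W$ is closed, and take a minimal subsystem whose intersection misses $\mathcal W$. It gives $k\ge m$ hinge functions $a_j(w)=(\langle x_j,w\rangle-y_j)_+$ and points $b_1,\dots,b_k\in\mathcal W$ such that, with $R=\max_j\|b_j\|$,
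$$
a_i(b_j)=0\quad(i\ne j),\qquad \sigma:=\min_{w\in\mathcal W,\ \|w\|\le R}\ \sum_{j=1}^ka_j(w)>0. \tag{1}
$$

**Sparse vectors.** Here $\mathcal W$ is a union of $\binom ds$ subspaces of dimension $s$. Applying Helly's theorem in each gives $h(\mathcal W)\le(s+1)\binom ds$.

Conversely, for each $s$-element set $I$ of coordinates, choose $s+1$ affinely independent non-negative vectors with support exactly $I$. Let $B$ be the set of all chosen vectors. A convex combination of points of $B$ is $s$-sparse only if it uses a single group, and its support identifies that group. The facets of a simplex have no common point. So the sets $\mathcal W\cap\operatorname{conv}(B\setminus\{b\})$, $b\in B$, form a critical family.

**The sphere.** Every finite subset $T$ of the sphere is a convex trace, and the sets $T\setminus\{t\}$, $t\in T$, form a critical family.

### 6.2 Integer Least Squares: Proof of Proposition 1

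**Upper Bound.** Up to an additive constant, $\ell_{(x,y)}$ depends linearly on $(xx^\top,yx)$, which lies in a space of dimension $d(d+3)/2$. The conic Carathéodory theorem reproduces the sum of these vectors with that many terms. Normalizing the weights does not change the minimizers. If the sum is zero, all losses are constant and any example will do.

**Lower Bound.** Split the coordinates into sets $I,J$ of size $k=d/2$, and put $v=w+(1,\dots,1)$. Take the $k^2+1$ squared losses
$$
\bigl(v_i+v_j-\tfrac12\bigr)^2\quad(i\in I,\ j\in J),\qquad \Bigl(\sum_{i\in I}v_i-\sum_{j\in J}v_j\Bigr)^2 .
$$
The point $v=0$ minimizes each of them over $\mathbb Z^d$. So every minimizer of $L_D$ satisfies $v_i+v_j\in\{0,1\}$ for all $i\in I$, $j\in J$, and $\sum_Iv_i=\sum_Jv_j$.

The first condition forces $v$ to be constant on one side, say equal to $c$ on $J$. Then $\sum_Iv_i=-kc+t$, where $t\in[0,k]$ counts the coordinates in $I$ equal to $1-c$. The second condition gives $t=2kc$, so $c=t=0$. Thus $v=0$ is the unique minimizer.

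If the example $(i,j)$ is omitted, $v=e_i+e_j$ minimizes all remaining losses. If the last example is omitted, $v=e_i$ does. In both cases the corresponding $w$ is shorter than $-(1,\dots,1)$, so the min-norm ERM is suboptimal. ∎

### 6.3 Sparse Optimal Mixtures: Proof of Theorem 4

The function $\varphi$ is concave and upper semicontinuous, so its maximizers form a non-empty compact convex set. Discard the indices outside the support of $p$, so that $N=n$ and all $p_i>0$. Put
$$
\rho=g_p-\varphi(p)\ge0,\qquad \Lambda=\frac{2n}{\min_ip_i}.
$$
Let $V=\{(a,c)\in\mathbb R^n\times\mathbb R:\sum_ia_i=0\}$, with the maximum norm. It has dimension $n$. For $\xi=(a,c)\in V$, let $\pi_\xi=\sum_ia_ig_i+c$.

**Step 1: Every perturbation is detected.** We claim that for every unit vector $\xi=(a,c)\in V$, some $w\in S$ satisfies $|\pi_\xi(w)|>\Lambda\rho(w)$.

Otherwise $\rho\pm\pi_\xi/\Lambda\ge0$ on $S$. The vectors $p\pm a/\Lambda$ lie in $\Delta$, and we get
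$$
\varphi(p\pm a/\Lambda)\ge\varphi(p)\mp c/\Lambda .
$$
Since $p$ is a maximizer, $c=0$. Then both vectors are maximizers, so extremality gives $a=0$, a contradiction.

The strict inequality survives a small change in $\xi$ and a small increase in $\rho(w)$. By compactness of the unit sphere of $V$, there are a finite set $S_0\subseteq S$ and $\eta>0$ such that the linear functionals $\lambda_w(\xi)=\pi_\xi(w)/(\rho(w)+\eta)$ satisfy
$$
\max_{w\in S_0}|\lambda_w(\xi)|\ge\Lambda\|\xi\|\qquad\text{for all }\xi\in V. \tag{2}
$$

**Step 2: The witnesses.** By (2), the $\lambda_w$ with $w\in S_0$ span $V^*$. Choose $b_1,\dots,b_n\in S_0$ to maximize $|\det(\lambda_{b_1},\dots,\lambda_{b_n})|$, and let $\xi_1,\dots,\xi_n\in V$ be the dual basis. Replacing $\lambda_{b_j}$ by $\lambda_w$ multiplies the determinant by $\lambda_w(\xi_j)$. Hence $|\lambda_w(\xi_j)|\le1$ for all $w\in S_0$, and (2) gives $\|\xi_j\|\le1/\Lambda$.

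**Step 3: The critical family.** Define
$$
\zeta_j=n\xi_j-\sum_i\xi_i,\qquad G_j=\rho+\eta+\pi_{\zeta_j}.
$$
Since $\|\zeta_j\|\le2n/\Lambda=\min_ip_i$, each $G_j$ has the form $g_u-c$ with $u\in\Delta$. We have $\sum_jG_j=n(\rho+\eta)>0$, so the sets $\{G_j\le0\}$ have no common point. For $i\ne j$ we have $\lambda_{b_i}(\zeta_j)=-1$, and therefore $G_j(b_i)=0$. So these $n$ sets form a critical family. ∎

**Proof of Corollary 5.** For Item 1, take an extreme maximizer of $\varphi$ with $S=\mathcal W$. The sets in Theorem 4 are then convex traces.

For Item 2, let $g_i=\ell_{z_i}-\ell_{z_i}(w^\star)$. Then $\varphi\le0$, with equality exactly at the weights for which $w^\star$ is a minimizer. These include the uniform weights. Apply Theorem 4 to an extreme point of this set that minimizes the linear function $\sum_iu_i\ell_{z_i}(w^\star)$. ∎

### 6.4 Carathéodory on Closed Sets: Proof of Theorem 3

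Fix $w_0\in\mathcal W$. By coercivity, there is a closed ball outside which every $f_i$ exceeds $\max_jf_j(w_0)$ on $\mathcal W$. So every $f_u$ attains its minimum on $\mathcal W$, and all minimizers lie in this ball.

#### Upper Bound

We may assume that $h=h(\mathcal W)$ is finite. Intersecting with the ball, we may also assume that $\mathcal W$ is compact, with Helly number at most $h$. Define
$$
\Gamma(w,w')=\min_i\Bigl[f_i(w)+f_i(w')-2f_i\Bigl(\frac{w+w'}2\Bigr)\Bigr].
$$
This function is continuous, vanishes when $w=w'$, and is positive otherwise.

**Lemma 8.** *Let $S$ be a convex trace on $\mathcal W$. Let $e:S\to\mathbb R$ satisfy $|e(w)-e(w')|\le\theta\,\Gamma(w,w')$ for some $\theta\in[0,1)$. For $u\in\Delta$, let $q=f_u-e$ on $S$. Then every sublevel set of $q$ is a convex trace on $\mathcal W$, and $q$ has at most $h$ minimizers.*

*Proof.* Let $w\in S$ be a convex combination $\sum_j\alpha_jw_j$ of points of $S$, with all $\alpha_j>0$. Take subgradients $s_i\in\partial f_i(w)$. The subgradient inequality at $(w+w_j)/2$ gives
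$$
f_i(w_j)-f_i(w)-\langle s_i,w_j-w\rangle\ge\Gamma(w,w_j).
$$
Average with weights $u_i\alpha_j$. The linear terms cancel, and we obtain
$$
\sum_j\alpha_jq(w_j)-q(w)\ge(1-\theta)\sum_j\alpha_j\Gamma(w,w_j). \tag{3}
$$
So every sublevel set $K$ equals $S\cap\operatorname{conv}K$.

If all $w_j$ are minimizers, the left side of (3) is at most $0$, so all $w_j$ equal $w$. Thus every set of minimizers is a convex trace. For a finite set $T$ of minimizers, the sets $T\setminus\{t\}$ form a critical family, so $|T|\le h$. ∎

Write $g=f_{\bar u}$ and $M=\arg\min_{\mathcal W}g$. By Lemma 8, $M$ is finite. Let $\mu_i$ be the average of $f_i$ over $M$, and put
$$
\psi_u=f_u-\langle u,\mu\rangle .
$$
Every $\psi_u$ has average zero on $M$, and $\psi_{\bar u}=g-\min_{\mathcal W}g$. It suffices to find $\hat u\in\Delta$ with at most $h$ non-zero coordinates such that
$$
\psi_{\hat u}\ge0\text{ on }M,\qquad\psi_{\hat u}>0\text{ on }\mathcal W\setminus M,\qquad\langle\hat u,\mu\rangle\le\langle\bar u,\mu\rangle. \tag{4}
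$$
Indeed, $\psi_{\hat u}$ then vanishes on $M$, so $g'=f_{\hat u}$ satisfies both items.

**Step 1: Stages.** For a function $e$ on $S\subseteq\mathcal W$, let
$$
Q(S,e)=\{u\in\Delta:\psi_u\ge e\text{ on }S\}.
$$
This set is compact and convex. A *stage* is a tuple $(S,e,U,p)$ with the following properties.

- **(a)** $S$ is a compact convex trace containing $M$. For some $\theta\in[0,1)$, we have $0\le e\le\theta\psi_{\bar u}$ and $|e(w)-e(w')|\le\theta\,\Gamma(w,w')$ on $S$.
- **(b)** $U$ is relatively open in $\Delta$, and $\psi_u>0$ on $\mathcal W\setminus S$ for all $u\in U$.
- **(c)** $p\in U$ is an extreme point of $Q(S,e)$. Either $\langle p,\mu\rangle<\langle\bar u,\mu\rangle$, or both $p$ and $\bar u$ minimize $\langle\cdot,\mu\rangle$ over $Q(S,e)$.

By (a), $e$ is continuous, $e$ vanishes on $M$, and $\bar u\in Q(S,e)$. An initial stage is $(\mathcal W,0,\Delta,p)$, where $p$ is an extreme point of $Q(\mathcal W,0)$ that minimizes $\langle\cdot,\mu\rangle$.

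*In every stage, $p$ has at most $h$ non-zero coordinates.* To see this, apply Theorem 4 to the functions $f_i-\mu_i-e$ on $S$. Their mixtures $\psi_u-e$ have average zero on $M$. Hence $\varphi\le0$, and the maximizers of $\varphi$ are exactly $Q(S,e)$. By Lemma 8, the resulting critical family consists of convex traces.

**Step 2: Refining a stage.** Given a stage and $\varepsilon>0$, we construct a stage $(S',e',U',p')$ such that
$$
Q(S',e')\cap\overline{U'}\subseteq Q(S,e)\cap U, \tag{5}
$$
$$
e'(w)>0\quad\text{for all }w\in S'\text{ with }\operatorname{dist}(w,M)\ge\varepsilon. \tag{6}
$$

*The set $S'$.* Let $T$ be the zero set of the non-negative function $\psi_p-e$ on $S$. It contains $M$, and it is finite by Lemma 8. Choose $r\in(0,\varepsilon]$ such that distinct points of $T$ are at distance at least $3r$. By compactness, there is $\tau>0$ such that every point of
$$
S'=\{w\in S:\psi_p(w)-e(w)\le\tau\}
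$$
is at distance less than $r$ from $T$. By Lemma 8, $S'$ is a compact convex trace.

*The margin $e'$.* For $w\in S'$, let $\chi(w)=0$ if the point of $T$ nearest to $w$ is in $M$, and $\chi(w)=1$ otherwise. Points with different values of $\chi$ are at distance at least $r$. So $\{\chi=0\}$ and $\{\chi=1\}$ are disjoint compact sets, and the second misses $M$. Hence there is $C>0$ such that
$$
\chi\le C\psi_{\bar u},\qquad|\chi(w)-\chi(w')|\le C\,\Gamma(w,w')\qquad\text{on }S'.
$$
For $s\in(0,1)$, to be fixed below, put
$$
e'=e+\frac{s(1-\theta)}C\,\chi .
$$
Then (6) holds, and (a) holds with $\theta'=\theta+s(1-\theta)<1$.

*The neighborhood $U'$.* Choose a relatively open $U'\ni p$ such that $\overline{U'}\subseteq U$ and $|\psi_u-\psi_p|\le\tau$ on $S$ for all $u\in\overline{U'}$. If $\langle p,\mu\rangle<\langle\bar u,\mu\rangle$, require also that $\langle u,\mu\rangle<\langle\bar u,\mu\rangle$ throughout $U'$.

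For $u\in\overline{U'}$ we have $\psi_u>e\ge0$ on $S\setminus S'$, which gives (b). It also shows that $Q^+=Q(S',e)$ coincides with $Q(S,e)$ inside $\overline{U'}$. Since $Q(S',e')\subseteq Q^+$, we get (5).

*The point $p'$.* The convex sets $Q^+$ and $Q(S,e)$ agree near $p$, so $p$ is extreme in $Q^+$. Therefore $p$ lies outside the compact set $\operatorname{conv}(Q^+\setminus U')$. This set does not depend on $s$. Fix $s$ so small that $p_s=(1-s)p+s\bar u$ also lies outside it. On $S'$,
$$
\psi_{p_s}-e\ge s(\psi_{\bar u}-e)\ge s(1-\theta)\psi_{\bar u}\ge e'-e,
$$
so $p_s\in Q(S',e')$. Write $p_s$ as a convex combination of extreme points of $Q(S',e')$, with positive coefficients. At least one of them lies in $U'$. Call it $p'$.

If the first alternative of (c) holds for $p$, it holds for $p'$ by the choice of $U'$. Otherwise $p$ minimizes $\langle\cdot,\mu\rangle$ locally on $Q^+$, and hence globally. So do $\bar u$ and $p_s$, which have the same value. Every point in the convex combination is then a minimizer too, including $p'$. This proves (c).

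**Step 3: The limit.** Apply Step 2 repeatedly, using $\varepsilon=1/k$ to produce the stage $(S_k,e_k,U_k,p_k)$. Let $\hat u$ be a limit point of $(p_k)$. It has at most $h$ non-zero coordinates and satisfies $\langle\hat u,\mu\rangle\le\langle\bar u,\mu\rangle$, since both conditions are closed. By (5), $\hat u\in Q(S_k,e_k)\cap U_k$ for every $k$. In particular, $\psi_{\hat u}\ge0$ on $M$.

Let $w\in\mathcal W\setminus M$, and take $k$ with $1/k\le\operatorname{dist}(w,M)$. If $w\notin S_k$, then $\psi_{\hat u}(w)>0$ by (b). If $w\in S_k$, then $\psi_{\hat u}(w)\ge e_k(w)>0$ by (6). This proves (4).

#### Lower Bound

The case $h(\mathcal W)=1$ is trivial. Let $m$ be an integer with $2\le m\le h(\mathcal W)$, and take the $k\ge m$ hinge functions from (1). Put $f_j=a_j+\eta\|\cdot\|^2$, where $\eta>0$ and $\eta R^2<\sigma/k$. Let $\varphi(u)=\min_{\mathcal W}f_u$.

If $u_j=0$ for some $j$, then $\varphi(u)\le f_u(b_j)\le\eta R^2$. The uniform mixture exceeds $\eta R^2$ everywhere on $\mathcal W$, by (1) when $\|w\|\le R$ and by the quadratic term otherwise. So a maximizer $p$ of $\varphi$ has $\varphi(p)>\eta R^2$, and every maximizer has full support.

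Let $g=f_p$, and suppose that $f_u$ has the same set $M$ of minimizers. We show that $u$ maximizes $\varphi$. If not, then $f_p-f_u=\varphi(p)-\varphi(u)>0$ on $M$. For small $t>0$, the vector $p_t=p+t(p-u)$ lies in $\Delta$. Let $w_t$ minimize $f_{p_t}$. The points $w_t$ are bounded, and their limit points as $t\to0$ lie in $M$. So for small $t$,
$$
\varphi(p_t)=f_p(w_t)+t\,(f_p-f_u)(w_t)>\varphi(p),
$$
a contradiction. Hence $u$ is a maximizer, and it uses all $k\ge m$ functions. ∎

### 6.5 The Selection Budget: Proof of Theorem 2

**Case 1: $n\ge h(\mathcal W)$.** Apply Theorem 3 to $g=L_D$. Every ERM trained on $g'$ returns a minimizer of $L_D$.

**Case 2: $n\le h(\mathcal W)-2$.** Take $k\ge n+2$ hinge functions as in (1). For $\eta>0$, let $D$ consist of the $k-1$ losses
$$
\ell_j(w)=a_j(w)+\eta\,a_1(w)+\eta^2\|w\|^2,\qquad j=2,\dots,k.
$$
They are non-negative, strictly convex and coercive. Evaluating at $b_1$ gives
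$$
L_D^\star\le\eta\,a_1(b_1)+\eta^2R^2 .
$$
A selection $F$ of $n$ examples omits some $j\ge2$, so $F(b_j)\le\eta^2R^2$. Every minimizer $w$ of $F$ therefore satisfies $\|w\|\le R$ and $a_1(w)\le\eta R^2$. By (1),
$$
L_D(w)\ge\frac1{k-1}\sum_{j\ge2}a_j(w)\ge\frac{\sigma-\eta R^2}{k-1}.
$$
This bound is uniform over selections and ERMs. The ratio tends to infinity as $\eta\to0$. ∎

**The cube at budget $2^d-1$.** Let $\mathcal W=\{0,1\}^d$, let $M$ be the set of minimizers of $L_D$, and fix $w^\star\in M$. If $M=\mathcal W$, any selection is optimal. Otherwise $\mathcal W\setminus M$ has at most $2^d-1$ points, so its Helly number is at most $2^d-1$. Apply Item 1 of Corollary 5 on this set to the functions $\ell_z-\ell_z(w^\star)$. The resulting selection strictly prefers $w^\star$ to every point outside $M$.

### 6.6 Convex Losses: Proof of Theorem 6

In the upper bounds, translate and subtract constants so that $w^\star=0$ and all $f_i(0)=0$. Write $g=f_{\bar u}$, and discard the indices with $\bar u_i=0$.

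**Case 1: Arbitrary $\mathcal W$.** We may assume that $\mathcal W\ne\{0\}$. The vector $\bar u$ maximizes $\varphi(u)=\inf_{\mathcal W}f_u$, with value $0$. Write it as a convex combination of extreme maximizers $p^1,\dots,p^m$. By Theorem 4, each has at most $h(\mathcal W)$ non-zero coordinates.

Each $f_{p^j}$ is non-negative on $\mathcal W$, and the convex traces $\{w\in\mathcal W:f_{p^j}(w)\le0\}$ meet only in $0$. The lexicographically positive vectors form a convex set, so at most $h(\mathcal W)$ of these traces exclude all lexicographically positive points of $\mathcal W$. The same holds for the lexicographically negative points. Averaging the corresponding vectors $p^j$, of which there are at most $2h(\mathcal W)$, gives the required weights.

**Case 2: $\mathcal W=\mathbb R^d$, upper bound.** Choose $s_i\in\partial f_i(0)$ with $\sum_i\bar u_is_i=0$. The functions $f_i-\langle s_i,\cdot\rangle$ are convex and non-negative, and their zero sets $Z_i$ meet only in $0$. Let $J$ be a minimal set of indices with $\bigcap_{i\in J}Z_i=\{0\}$.

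We claim that $|J|\le2d$. For $j\in J$, choose $b_j\ne0$ lying in all $Z_i$ with $i\in J\setminus\{j\}$. Let $C_i$ be the cone generated by $\{b_j:j\ne i\}$. Small positive multiples of any vector in $C_i$ lie in $Z_i$, so $\bigcap_iC_i=\{0\}$. Describe each cone by finitely many homogeneous linear inequalities. Then $0$ is interior to the convex hull of all their normals. By the theorem of Steinitz (1916), it is interior to the convex hull of at most $2d$ of them. So at most $2d$ of the cones already meet only in $0$. Since $b_j$ lies in every cone other than $C_j$, the claim follows.

By the conic Carathéodory theorem, $\sum_{i\notin J}\bar u_is_i$ is a non-negative combination of at most $d$ of the $s_i$ with $i\notin J$. Use these coefficients outside $J$, use $\bar u_i$ on $J$, and normalize. The resulting $u$ has at most $3d$ non-zero coordinates and satisfies $\sum_iu_is_i=0$. Hence $f_u=\sum_iu_i(f_i-\langle s_i,\cdot\rangle)$ is non-negative and vanishes only at $0$.

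**Case 2, lower bound.** Let $\omega(w)=(\|w\|-1)_+^2$. For $j=1,\dots,d$, take the three convex coercive functions
$$
f_j^\pm(w)=(\pm w_j)_+^2+\sum_{i=1}^dw_i+\omega(w),\qquad f_j^0(w)=-2d\,w_j+\omega(w).
$$
The sum of all $3d$ functions is $\|w\|^2+3d\,\omega(w)$, whose unique minimizer is $0$.

Suppose that a convex combination with weights $u_j^\pm,u_j^0$ has the same unique minimizer, and let $\beta=\sum_j(u_j^++u_j^-)$. Its gradient vanishes at $0$, so $u_j^0=\beta/(2d)$ for all $j$. The weights sum to one, so $\beta>0$ and all $u_j^0$ are positive. Near $0$ the combination equals $\sum_{j,\pm}u_j^\pm(\pm w_j)_+^2$. Uniqueness therefore forces all $u_j^\pm$ to be positive as well.

**Case 3: $\mathcal W=\mathbb Z^d$.** Let $m=2^{d+1}-2$. We use the following consequences of Doignon's theorem and of Theorems 1 and 2 of Aliev et al. (2017).

- If a bounded polyhedron contains at most one integer point, then at most $m$ of its defining inequalities determine the same set of integer points.
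- There is a polytope $P$ with $m$ facets, exactly one interior integer point, and an integer point in the relative interior of each facet.

The first statement and Lemma 7 give $h(\mathbb Z^d\setminus\{0\})\le m$. By coercivity, $g\ge c$ on $\mathbb Z^d\setminus\{0\}$ for some $c>0$. Item 1 of Corollary 5 gives the upper bound.

For the lower bound, translate $P$ so that its interior integer point is $0$, and write $P=\{w:\langle x_j,w\rangle\le1,\ j=1,\dots,m\}$. Let $b_j$ be an integer point in the relative interior of facet $j$. Choose $\gamma\in(0,1)$ with $\langle x_i,b_j\rangle\le\gamma$ for all $i\ne j$, and put
$$
f_j(w)=(\langle x_j,w\rangle-\gamma)_++\operatorname{dist}(w,P).
$$
These functions are convex, coercive and non-negative, and their only common integer zero is $0$. A combination that omits $f_j$ also vanishes at $b_j$. So all $m$ functions are needed. ∎
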